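# On finite classes of iterations solving all square-free polynomials of a given degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** McMullen proved that, in degree $d\ge4$, no single rational iteration finds a root of almost every complex polynomial from almost every starting point. We show that this obstruction disappears if the iteration may be chosen a priori from a finite list depending only on $d$. There is a list of $2d-1$ iterations such that, for every polynomial of degree $d$ with simple roots, one of them converges linearly to a root from almost every point. Finitely many sign tests on the coefficients select it. No list of $d-3$ iterations suffices. We also prove, without bounding its length, that there is a finite list giving order at least three.

*Mathematics Subject Classification:* 65H04, 37F10.

*Key words and phrases:* general convergence, a priori choice of a method, third-order methods, Chebyshev's method, Halley's method.

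## 1. Introduction

Let $\mathcal P_d$ be the set of monic complex polynomials of degree $d\ge2$ with simple roots, and consider the equation

$$p(z)=0,\qquad p\in\mathcal P_d. \tag{1}$$

By an *iteration* we mean a rational function $T_p(z)$ of $z$ and the coefficients of $p$, that is, a purely iterative algorithm in the sense of Smale [17]. It *solves* $p$ if $T_p$ is defined and its orbits converge to roots of $p$ from an open set of full measure. It does so *with order three* if, in addition, $T_p(z)-r=O((z-r)^3)$ at every root $r$.

Ezquerro and Hernández [7] asked how to decide, before iterating, between the methods of Chebyshev and Halley. They widened the choice to the weighted means of the two, which for (1) are

$$G_\alpha(z)=z-\left[1+\frac L2+\frac{\alpha L^2}{2(2-L)}\right]\frac{p(z)}{p'(z)},\qquad L=\frac{pp''}{p'^2}, \tag{2}$$

and compared them through error bounds under Kantorovich conditions. We study the global form of their question. Is there a class of iterations in which an a priori choice never fails, and how small can it be?

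McMullen [13] showed that one iteration is not enough for $d\ge4$, even for generic polynomials. Towers of iterations reach only degree five [5], and the Weierstrass and Ehrlich–Aberth methods are not generally convergent either ([15], [9]). Positive results use complex conjugation [16], random steps [19], or special starting points [10]. Flexor and Sentenac [8] studied the choice of a small complex step in Newton's method, for one polynomial at a time. Branching is also counted in topological complexity [18], but there the coefficients are bounded and the formulas may depend on the accuracy. None of these results gives a finite class for $\mathcal P_d$. The difficulty is that this space is not compact: roots can collide at many scales at once.

Our first goal is to estimate the least number $\mathcal N(d)$ of iterations such that every $p\in\mathcal P_d$ is solved by one of them. In Section 2 we prove

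$$d-2\le\mathcal N(d)\le2d-1,\qquad d\ge4,$$

and give a criterion for the choice. The iterations used there converge only linearly. Our second goal, reached in Section 3, is the existence of a finite class with order three. Its members are weighted means of two maps, as in (2), but with a variable weight. Section 4 shows that the class (2) itself fails on an open set of quintics, even if all complex weights are allowed.

We write $D(a,R)$ for an open disc. Besides the local theory of fixed points, we use the following property of hyperbolic maps [3, Chapter V].

**(F)** *If all critical orbits of a rational map of degree at least two converge to attracting fixed points in a set $R$, then the basins of these points form an open set of full measure.*

## 2. A selection theorem and a corresponding lower bound

Let $b$ be the mean of the roots of $p$, let $\Delta$ be its discriminant, and write $p(z+b)=z^d+c_2z^{d-2}+\dots+c_d$. Put

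$$k=2d^2+3,\qquad N=kd^2+d,\qquad v(p)=(1,c_2^N,\dots,c_d^N,\Delta^{-N}).$$

For a set $S$ of roots, put $a_S=\sum_{r\in S}1/p'(r)$.

**Theorem 2.1.** *For each $d\ge2$ there are linear forms $\ell_1,\dots,\ell_{2d-1}$ on $\mathbb C^{d+1}$ with the following property. Given $p\in\mathcal P_d$, set $\Lambda_j=\ell_j(v(p))$ and choose $j$ to maximize*

$$e_j(p)=\min_{a_S\ne0}\frac{|\operatorname{Re}(\Lambda_ja_S)|}{|a_S|}.$$

*Then $p$ is solved by the iteration*

$$z\longmapsto z-\frac{p(z)}{p'(z)+\Lambda_j}. \tag{3}$$

*The choice is determined by the signs of finitely many fixed real polynomials in the real and imaginary parts of the coefficients of $p$.*

The proof rests on two lemmas, which compare

$$f=z-\frac p{p'+\Lambda}=z+\frac X{1-X'}$$

with the flow of the vector field $X=-p/\Lambda$. The use of periods to exclude orbits from $\infty$ to $\infty$ comes from Douady, Estrada and Sentenac [4]. Qualitative comparisons of such flows with perturbed parabolic maps are due to Buff and Tan Lei [2]. We need an estimate that is polynomial in the separation of the roots. For some $0<\sigma\le1$, assume that

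- **(I)** the roots lie in $|z|\le1$ and have mutual distances at least $\sigma$;
- **(II)** $|\operatorname{Re}(\Lambda a_S)|\ge\sigma|\Lambda a_S|$ for every $S$;
- **(III)** $|\Lambda|\ge C_0\sigma^{-k}$, where $C_0=C_0(d)$ is sufficiently large.

In this section $c,C$ denote positive constants depending only on $d$, and not on $C_0$. Set

$$m=\tfrac14\,3^{-d}\sigma|\Lambda|,\qquad \Sigma=\{t:\operatorname{Re}t>0,\ |\operatorname{Im}t|<2m\}.$$

Near infinity we have, uniformly in $p$,

$$t(z):=\int_\infty^z\frac{d\zeta}{X(\zeta)}=\frac{\Lambda}{(d-1)z^{d-1}}\bigl(1+O(1/z)\bigr). \tag{4}$$

Thus $t$ maps a neighbourhood of $\infty$ containing $\{|z|>C\}$ onto $D(0,c|\Lambda|)$, with degree $d-1$ and no finite critical point. It has $d-1$ inverse branches on the right half of this disc.

**Lemma 2.2.** *Under* (I)–(III), *each inverse branch extends to a univalent solution $\psi:\Sigma\to\mathbb C$ of $\psi'=X(\psi)$. For some positive integer $j\le J:=C\sigma^{1-k}$, the set $\psi(D(4mj,m))$ lies in the basin of a root of $p$ which is attracting for $f$.*

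*Proof.* Suppose that a nonconstant solution, along a segment from $t_1$ to $t_2\ne t_1$, either returns to its initial value or tends to $\infty$ at both ends. We claim that

$$|\operatorname{Im}(t_2-t_1)|\ge4m. \tag{5}$$

The path is an orbit of $(t_2-t_1)X$, so it describes a Jordan curve $\gamma$ on the sphere. We may assume that $\gamma$ is traversed once. Since $dz/X$ is holomorphic at $\infty$,

$$t_2-t_1=\int_\gamma dz/X=\pm2\pi i\Lambda a_S,$$

where $S$ is the set of roots on either side. Both sides therefore contain roots, and $\gamma$ meets the closed unit disc.

Moreover, $|t_2-t_1|=|\Lambda|\int_\gamma|dz|/|p|$. If $\gamma$ leaves $|z|\le2$, it contains an arc of length one on which $|p|\le3^d$. Otherwise it surrounds a root $r$, and $|p|\le3^{d-1}|z-r|$ on $\gamma$. In both cases $|t_2-t_1|\ge3^{-d}|\Lambda|$, and (II) gives (5).

By (5), continuation of an inverse branch along the rays from $0$ meets no blow-up in $\Sigma$. This defines $\psi$. As $\Sigma$ is convex, (5) also shows that $\psi$ is injective.

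Let $\rho=c\sigma^d$ with $c$ small, so that the discs $D(r,\rho)$ about the roots are disjoint. Put $q=p'(r)/\Lambda$. We have $|p'(r)|\ge\sigma^{d-1}$, $|\operatorname{Re}q|\ge\sigma|q|$ and $|q|\le\sigma/4$. On $D(r,\rho)$, both $X(z)/(z-r)$ and $(f(z)-z)/(z-r)$ have the form $-q(1+e)$ with $|e|\le\sigma/4$.

If $\operatorname{Re}q>0$, it follows that $|f(z)-r|^2\le(1-\sigma|q|)|z-r|^2$, so $r$ attracts the disc. If $\operatorname{Re}q<0$, the disc is invariant under the backward flow. In that case it cannot meet $\psi((0,\infty))$, since this curve comes from infinity.

It remains to find $j\le J$ such that the connected set $\psi(D(4mj,m))$ lies in the union of these discs. Outside them $|p|\ge\rho^d$. By Koebe's distortion theorem, $|p\circ\psi|=|\Lambda\psi'|$ varies by a factor at most $81$ on $D(4mj,m)$. So $|p|\ge\rho^d/81$ on the image whenever $j$ fails. The images are disjoint, and hence the number $n$ of failing indices satisfies

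$$n\pi m^2\le|\Lambda|^2\int_{|p|\ge\rho^d/81}\frac{dA}{|p|^2}\le C|\Lambda|^2\rho^{-2d}.$$

Thus $n\le C\sigma^{-2d^2-2}$, as required. □

**Lemma 2.3.** *Under* (I)–(III), *the map $f$ solves $p$.*

*Proof.* There is an absolute constant $C_1$ such that, if $D(t,R)\subset\Sigma$ and $R\ge C_1$, then

$$f(\psi(t))=\psi(t+1+e)\quad\text{with}\quad|e|\le C_1/R. \tag{6}$$

Indeed, $g(s)=(\psi(t+s)-\psi(t))/\psi'(t)$ is univalent in $|s|<R$. Hence $|X'(\psi(t))|=|g''(0)|\le4/R$, and $g(s)=s+O(1/R)$ for $|s|\le2$. By Rouché's theorem, $g(s)=1/(1-X'(\psi(t)))$ has a solution $s=1+O(1/R)$. This is (6).

Next let $\mu^{d-1}=\Lambda$. As $|\Lambda|\to\infty$, the coefficients of $f(\mu\zeta)/\mu$ tend, uniformly in $p$, to those of the map of degree $d$

$$f_0(\zeta)=\zeta-\frac{\zeta^d}{1+d\zeta^{d-1}}.$$

Its $2d-2$ critical points are given by $1+dw+d(d-1)w^2=0$, where $w=\zeta^{d-1}$. This quadratic has nonreal roots. So the critical points are permuted transitively by complex conjugation and multiplication by $(d-1)$-th roots of unity, all of which commute with $f_0$.

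The parabolic basin of $0$ contains a critical point, and therefore contains them all. Along their orbits, the increments of $\zeta^{1-d}/(d-1)$ tend to $1$. By (4), we can fix $n_0\ge20C_1$, depending only on $d$, so that for large $C_0$ every critical point $z$ of $f$ satisfies

$$f^{n_0}(z)=\psi(t_{n_0}),\qquad|t_{n_0}-n_0|\le n_0/10,$$

for one of the branches $\psi$.

We show inductively that, for $n_0\le n\le4mJ$,

$$f^n(z)=\psi(t_n),\qquad|t_n-n|\le\tfrac12\min(n,m).$$

While this holds, (6) applies with $R=\frac12\min(n,m)$. For $n\le m$, the accumulated error is at most $n/10$. For $m<n\le4mJ$, it is at most

$$n_0/10+2C_1(1+\log m+4J)\le m/2,$$

because (III) makes $m/J$ as large as we wish. This completes the induction.

Taking $n=\lfloor4mj\rfloor$, with $j$ from Lemma 2.2, we see that $z$ lies in the basin of an attracting root. Now apply (F). □

*Proof of Theorem 2.1.* The ordered tuples of distinct roots with sum zero form a semialgebraic set of real dimension $2d-2$. Fix index sets $S_1,\dots,S_{2d-1}$. Where all the $a_{S_j}$ are nonzero, consider the vectors

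$$w_j=\frac{a_{S_j}v(p)}{\|a_{S_j}v(p)\|_\infty},\qquad1\le j\le2d-1.$$

The closure $Z$ of the set of resulting tuples $(w_j)$ is compact and semialgebraic, of dimension at most $2d-2$ [1, §2.8].

For each point of $Z$, the equations $\operatorname{Re}\ell_j(w_j)=0$ impose $2d-1$ independent real conditions on $(\ell_j)$. So the tuples $(\ell_j)$ satisfying them at some point of $Z$ form a set of positive codimension. Choose forms of norm at most one outside these sets, for all choices of the $S_j$. By compactness, there is $\delta\in(0,1]$ such that $\max_j|\operatorname{Re}\ell_j(w_j)|\ge\delta$ on every $Z$. Then multiply all the forms by a large constant $A$.

Given $p$, put $h=\max(1,|c_2|,\dots,|c_d|,|\Delta|^{-1})$, so that $\|v(p)\|_\infty=h^N$. Taking $S_j$ to attain the minimum in $e_j(p)$, we obtain $\max_je_j(p)\ge A\delta h^N$. The selected index therefore satisfies

$$|\Lambda_j|\ge A\delta h^N,\qquad|\operatorname{Re}(\Lambda_ja_S)|\ge\delta|\Lambda_ja_S|\quad\text{for all }S.$$

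The substitution $z=b+2h\zeta$ puts the roots in the unit disc. Since $|\Delta|\ge1/h$, their mutual distances are then at least $ch^{-d^2}$, with $c\le1$. The substitution preserves the form of (3), replaces $\Lambda_j$ by $(2h)^{1-d}\Lambda_j$, and leaves $\Lambda_ja_S$ unchanged. Thus (I) and (II) hold with $\sigma=c\delta h^{-d^2}$. Since $N=kd^2+d$, so does (III), for a constant $A$ independent of $p$. Lemma 2.3 applies.

Finally, the set of $p$ for which $j$ maximizes $e_j(p)$ is semialgebraic, by the Tarski–Seidenberg theorem. This gives the sign tests. □

We now show that the length of the list has the right order of growth.

**Theorem 2.4.** *Let $d\ge4$. For any $d-3$ iterations there is a nonempty open subset of $\mathcal P_d$ whose members are solved by none of them. The same holds for $d-2$ iterations if they all fix $\infty$, as* (2) *and* (3) *do for generic parameters.*

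*Proof.* We apply McMullen's rigidity theorem [13, Theorem 2.2] repeatedly. It concerns an algebraic family of rational maps of degree $D\ge2$ over an irreducible quasi-projective variety. If the periods of the attracting cycles in the family are bounded, then either its members are all Möbius conjugate, or they are flexible Lattès maps. In the latter case the multipliers of the fixed points belong to $\{\pm\sqrt D,D\}$.

Let $V_0\subset\mathcal P_d$ be a nonempty Zariski open set on which each iteration is defined and has constant degree. The variety of pairs $(p,r)$ with $p(r)=0$ is irreducible and finite over $V_0$. So an algebraic condition on $(p,r)$ holds either always or, after shrinking $V_0$, never.

We may thus discard the iterations which never fix a root, since they solve no member of $V_0$. We also discard the identity, and those of degree $D\ge2$ whose multipliers at the roots always lie in $\{\pm\sqrt D,D\}$, since repelling fixed points attract only countably many points. On $V_0$, the remaining iterations $T_1,T_2,\dots$ fix all roots, have degree at least two, and are never flexible Lattès maps.

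Suppose that $V_j\subset V_0$ is smooth, irreducible and locally closed, that $\dim V_j\ge d-j\ge4$, and that each of $T_1,\dots,T_j$ has an attracting cycle of period at least two at every $p\in V_j$. The maps $T_{j+1,p}$, $p\in V_j$, are not all conjugate. Otherwise the root sets would be Möbius images of subsets of one finite set, which would force $\dim V_j\le3$.

Hence one of these maps has an attracting cycle of period $n\ge2$, with multiplier $\mu$. The cycle moves holomorphically with $p$, and keeping its multiplier equal to $\mu$ is one equation. So the constructible set of $p\in V_j$ having a cycle of exact period $n$ and multiplier $\mu$ has dimension at least $\dim V_j-1$. It contains a suitable $V_{j+1}$.

We can take $d-3$ such steps. We end with a polynomial for which every remaining iteration has an attracting cycle of period at least two, and these cycles persist in a neighbourhood.

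If $\infty$ is fixed, the Möbius maps above must send one of finitely many points to $\infty$. The bound $3$ becomes $2$, and one more step is possible. □

**Remark.** Theorem 2.1 asserts convergence to some root. Other roots may be repelling, and the linear rate may be very close to one. The next theorem removes both drawbacks, at the cost of the bound on the list and the selection criterion.

## 3. A finite class of third-order iterations

**Theorem 3.1.** *For each $d\ge2$ there is a finite set of iterations such that every $p\in\mathcal P_d$ is solved with order three by at least one of them.*

We argue by compactness. Along any degeneration, we construct an auxiliary equation whose roots form nested regular polygons. We solve it by a map of Halley type, and transfer the convergence to $p$. For related uses of rescaling limits and ultrafilters, see [11] and [12].

Suppose that the theorem is false. Then there is an ultrafilter $\mathcal U$ on $\mathcal P_d$ which contains, for every iteration, the set of polynomials that it does not solve with order three. From now on, assertions are meant to hold for all $p$ in some member of $\mathcal U$. Limits are taken along $\mathcal U$, and constants are independent of $p$.

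The complex functions of $p$, identified when equal on a member of $\mathcal U$, form an algebraically closed field. Its bounded elements form a valuation ring, with residue field $\mathbb C$ and residue map $\lim$. Let $K$ be the subfield generated over $\mathbb C$ by the coefficients of $p$. Every element of $K(z)$ is represented by an iteration. To reach a contradiction, it suffices to find $T\in K(z)$ solving $p$ with order three.

If $K=\mathbb C$, then $\mathcal U$ is concentrated at one polynomial $p_0$. In this case use instead the constant sequence $p_0$, a free ultrafilter on $\mathbb N$, and the field $K$ generated by the sequence $1,2,3,\dots$. The construction below then gives a rational map solving $p_0$ with order three, again a contradiction.

So $K$ is a finitely generated proper extension of $\mathbb C$. Its value group $\Gamma_K$ is nonzero and has finite rational rank. Let $\tau$ be a product of unbounded elements of $K$ whose values form a rational basis, and put $M=|\tau|$. For each $x\ne0$ algebraic over $K$ there is a constant $C$ with

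$$M^{-C}\le|x|\le M^C. \tag{7}$$

Three lemmas are needed. The first is a variant of Abhyankar's lemma.

**Lemma 3.2.** *There is a tower $K=K_0\subset\dots\subset K_s=E$, $s\ge1$, of finite Galois extensions of $K$, with $K_j=K_{j-1}(\xi_j)$ of degree $m_j\ge2$ over $K_{j-1}$, such that $E$ contains the roots of $p$ and the following holds. For each $g\in G=\operatorname{Gal}(E/K)$, as $\xi'$ runs over the conjugates of $g\xi_j$ over $K_{j-1}$, the limit of $\xi'/g\xi_j$ runs over the $m_j$-th roots of unity.*

*Proof.* Let $m=d!$. Choose finitely many $a_i\in K$, including a nonsquare, whose values generate the finite group $\Gamma_K/m\Gamma_K$. Adjoin the $a_i^{1/m}$ one at a time, omitting trivial steps, to obtain a field $F$. These Kummer steps have the required property. Let $E$ be the splitting field of $p$ over $F$. The exponent of $G$ divides $m$.

All residue fields equal $\mathbb C$. Hence the decomposition group $\mathcal D\subset G$ is isomorphic to $\operatorname{Hom}(\Gamma_E/\Gamma_K,\mathbb C^*)$ [6, Chapter 5]. It follows that $m\Gamma_E\subset\Gamma_K\subset m\Gamma_F$, so $\Gamma_E=\Gamma_F$. The same isomorphism for $E/F$ shows that the normal subgroup $\mathcal A=\operatorname{Gal}(E/F)$ meets $\mathcal D$ trivially. Thus $\mathcal A$ acts freely on the right on $\mathcal D\backslash G$.

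Choose a function $\chi$ on $\mathcal D\backslash G$ mapping each orbit bijectively onto the $|\mathcal A|$-th roots of unity. These cosets index the extensions to $E$ of the valuation of $K$. Residues at these extensions can be prescribed independently, by weak approximation [6, §3.2]. So there is $\xi\in E$ with $\lim g\xi=\chi(\mathcal Dg)$ for all $g$. If $E\ne F$, then $E=F(\xi)$ is the last step. □

For an integer $m\ge2$ and a real $w\ge1$, put $b=(mw-1)/2$ and define $f=f_{m,w}$ by

$$\frac1{\zeta-f(\zeta)}=\sum_{\omega^m=1}\frac w{\zeta-\omega}-\frac b\zeta,\qquad\text{so that}\quad f(\zeta)=\zeta\,\frac{b\zeta^m+b+1}{(b+1)\zeta^m+b}.$$

Its multiplier at each $\omega$ is $1-1/w$. Call a point *regular* if its orbit converges to some $\omega$ without reaching it.

**Lemma 3.3.** *If $w>1$, the $2m$ critical points of $f$ are regular. If $w=1$, they are the $m$-th roots of unity, each counted twice. In both cases almost every point is regular.*

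*Proof.* For $w=1$, $f$ is Halley's map for $\zeta^m-1$, which has order three at the roots. For $w>1$ and $|\theta|<\pi/m$, we have $f(e^{i\theta})=e^{i\phi(\theta)}$, where

$$\phi(\theta)=\theta-2\arctan\frac{\tan(m\theta/2)}{mw}.$$

On $(0,\pi/m)$, $\phi'$ decreases from $1-1/w>0$ to $1-m^2w<0$. It has a zero $\theta_0$, and $0<\phi(\theta)<\theta$ on $(0,\theta_0]$. By symmetry, the critical points are $\omega e^{\pm i\theta_0}$, and they are regular. The last assertion follows from (F). □

**Lemma 3.4.** *There are a generator $\eta$ of $E/K$ and a map $H=U/V$, with $U,V\in K[z]$ coprime and $\deg U=\deg V+1$, having the following properties. The conjugates of $\eta$ are superattracting fixed points of $H$. If $z_0$ is a critical point of $H$, or the image of a root of $p$, there is a conjugate $\eta'$ such that $z_i=H^i(z_0)$ satisfies, for all $i\ge0$,*

$$|z_i-\eta'|\le2^{-i}M^C,\qquad\operatorname{dist}(z_i,p^{-1}(0))\ge1,\qquad|H'|\le C\ \text{ on }D(z_i,M^{-C}). \tag{8}$$

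*Proof.* Let $\eta_0$ be a positive power of $\tau$ with $r/\eta_0\to0$ for all roots $r$. Put

$$y_j=u_j\tau^{-n_j}\xi_j,\qquad\eta_j=\eta_0+y_1+\dots+y_j.$$

By (7), we can choose the integers $n_j$ so that $gy_1/\eta_0\to0$ and $gy_{j+1}/g'y_j\to0$ for all $g,g'\in G$. The constants $u_j\in\mathbb C^*$ will be chosen later.

Let $\mathcal C_j$ be the set of conjugates of $\eta_j$. Distinct embeddings of $K_j$ give distinct conjugates, because the first unequal terms dominate the rest. In particular, $\eta=\eta_s$ generates $E$.

Restriction of embeddings makes the union of the $\mathcal C_j$ a tree. For $c\in\mathcal C_{j-1}$, fix $g$ with $c=g\eta_{j-1}$, and put $y_c=gy_j$. We call $\zeta=(z-c)/y_c$ a *chart of level $j$*. In it, the $m_j$ children of $c$ tend to the $m_j$-th roots of unity. Each further descendant has the same limit as the corresponding child. All other nodes except $c$ tend to infinity.

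Starting from $w_s=1$, put $b_j=(m_jw_j-1)/2$ and $w_{j-1}=b_j+1>1$. Write $f_j=f_{m_j,w_j}$, and define $H\in K(z)$ by

$$\frac1{z-H(z)}=\sum_{c\in\mathcal C_s}\frac1{z-c}-\sum_{j=1}^s\ \sum_{c\in\mathcal C_{j-1}}\frac{b_j}{z-c}. \tag{9}$$

The residues at a node of $\mathcal C_j$ and its descendants add up to $w_j$. The points of $\mathcal C_s$ are superattracting, $H(z)\sim(1-1/w_0)z$ at infinity, and $\deg H=\sum_{j=0}^s|\mathcal C_j|$.

In a chart of level $j$, $H$ tends to $f_j$ locally uniformly, in the spherical metric, on $\mathbb C$ minus the roots of unity. For $j=s$ these points need not be removed. By Hurwitz's theorem and Lemma 3.3, each such chart contains $2m_j$ critical points tending to those of $f_j$. Different charts give different points. Their total is $2\sum_{j\ge1}|\mathcal C_j|=2\deg H-2$, so there are no others.

We now follow orbits from one level to the next. Let $c\in\mathcal C_j$, where $1\le j<s$. Let $Y$ be the scale of its parent's chart, and put $\lambda=1-1/w_j\in(0,1)$. For $C|y_c|\le|z-c|\le|Y|/C$, (9) gives

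$$H(z)-c=\lambda(z-c)\left[1+O\!\left(\frac{|y_c|}{|z-c|}+\frac{|z-c|}{|Y|}\right)\right]. \tag{10}$$

Consider an orbit $x_i$ whose initial point has a regular limit $\zeta$ in the parent's chart, attracted to the root of unity $\omega$ corresponding to $c$. By Koenigs' theorem,

$$\kappa=\lim_{n\to\infty}\lambda^{-n}(f_j^n(\zeta)-\omega)\ne0.$$

Choose the integer $\nu=O(\log M)$ with $\lambda<|\lambda^\nu Yu_{j+1}/y_c|\le1$, and let $\beta\ne0$ be the limit of $\lambda^\nu Yu_{j+1}/y_c$. Neither $\nu$ nor $\beta$ depends on $u_{j+1},\dots,u_s$.

For fixed large $n$, the relative errors in (10) between times $n$ and $\nu-n$ are bounded inductively by $O(\lambda^i+\lambda^{\nu-i})$. Summing them, we get

$$\zeta_{-n}:=\lim\frac{x_{\nu-n}-c}{y_c}=\lambda^{-n}\frac{\kappa\beta}{u_{j+1}}\bigl(1+O(\lambda^n)\bigr),\qquad f_{j+1}(\zeta_{-n-1})=\zeta_{-n}.$$

Now $f_{j+1}(\zeta)\sim\lambda\zeta$ at its repelling fixed point $\infty$. Let $\Psi$ be the corresponding linearizing function. It is meromorphic on $\mathbb C^*$, with $\Psi(\lambda x)=f_{j+1}(\Psi(x))$ and $\Psi(x)\sim x$ at infinity. The last display implies $\zeta_{-n}=\Psi(\lambda^{-n}\kappa\beta/u_{j+1})$.

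By Lemma 3.3, the point $\Psi(\kappa\beta/u_{j+1})$ is regular for almost every $u_{j+1}$. Its preimages are then regular too, so it is the limit of $x_\nu$ in the chart of $c$.

The same argument with $j=0$ applies to an orbit starting at a root of $p$. Here $c=\eta_0$, $Y=-\eta_0$ and $\kappa=1$. Estimate (10) holds for all $|z-c|\ge C|y_c|$, without its second error term.

Choose $u_1,\dots,u_s$ successively, avoiding finitely many null sets each time. After $O(\log M)$ steps, every orbit in the statement has a limit in a chart of level $s$ which is regular or is a root of unity. After boundedly many further steps, it enters a disc centred at a point of $\mathcal C_s$, of fixed size in that chart, on which $|H'|\le1/2$. This gives the first bound in (8).

The orbits stay in $|z-\eta_0|\le(1-\frac1{2w_0})|\eta_0|$, which gives the second bound. The third follows from Cauchy's estimate in the annuli (10), and from uniform convergence in the charts at the remaining steps, since all scales satisfy (7). □

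*Proof of Theorem 3.1.* Let $P$ be the minimal polynomial of $\eta$ over $K$. By (8), it has no root in common with $p$. Fix a root $r_0$ of $p$. Define $\rho(g\eta)=gr_0$ for $g\in G$, and $\rho(r)=r$ for the roots of $p$.

Let $q$ be the number of orbits in Lemma 3.4. Fix $n\ge5$ so large that $\theta=(2n+2)/(2n-3)$ satisfies $\theta^{2q+1}<3/2$. Put $Q=(P^2p)^n$. Let $J$ be the polynomial of degree less than $\deg Q$ such that

$$J(z)=\rho(a)+O((z-a)^e)$$

at each zero $a$ of $Q$, where $e\in\{n,2n\}$ is its multiplicity. These data are Galois invariant, so $J\in K[z]$.

For a large integer $N$, set $\varepsilon=\tau^{-N}$ and $\delta=|\varepsilon|^{1/(2n+2)}$. Consider the weighted mean

$$T=(1-\alpha)H+\alpha J,\qquad\alpha=\frac{\varepsilon}{Q+\varepsilon}. \tag{11}$$

Near the conjugates of $\eta$, this is a singular perturbation of the kind introduced in [14]. We have $T\in K(z)$, and $T(z)-r=O((z-r)^n)$ at every root of $p$. By (F), it remains to choose $N$ so that all critical values of $T$ are attracted to these roots.

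Write $x\lesssim y$ if $|x|\le M^C|y|$ with $C$ independent of $N$, and $x\asymp y$ if also $y\lesssim x$. At a zero $a$ of $Q$, let $\zeta=z-a$ and let $k$ be the local degree of $H$. Note that $H(a)$ is finite and different from $\rho(a)$. By (7), for a large constant $A$ the discs $B_a=D(a,M^{-A})$ are disjoint, and on them

$$Q\asymp\zeta^e,\quad Q'\asymp\zeta^{e-1},\quad H-H(a)\asymp\zeta^k,\quad H'\asymp\zeta^{k-1},$$

$$H-J\asymp1,\quad J-\rho(a)\lesssim\zeta^e,\quad J'\lesssim\zeta^{e-1}.$$

If $a$ is a conjugate of $\eta$, then $k\ge2$. In that case we may also assume that $|H-a|\le|\zeta|^{3/2}$ and $|H'|\le1/2$ on $B_a$.

*(a) For large $N$, each disc $D(\eta',\delta^\theta)$ lies in the basin of $\rho(\eta')$ under $T$.*

Where $|Q|\le|\varepsilon|/2$ in $B_a$, (11) gives $T-\rho(a)\lesssim\zeta^e/\varepsilon$. Fix $\gamma$ with $1/(n-1)<\gamma<3/(2n-3)$. Then $|T(z)-r|\le|z-r|/2$ on $D(r,|\varepsilon|^\gamma)$ for each root $r$. On $D(\eta',\delta^\theta)$ we have $T-\rho(\eta')\lesssim|\varepsilon|^{3/(2n-3)}$, so $T$ maps this disc into $D(\rho(\eta'),|\varepsilon|^\gamma)$.

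*(b) For large $N$, every critical value $y$ of $T$ is a root of $p$, or satisfies $y-H(x)\lesssim\delta^2$, where $x$ is a critical point of $H$ or a root of $p$.*

Infinity is not critical. The finite critical points are zeros of the polynomial

$$W=V^2\bigl[(H'Q+\varepsilon J')(Q+\varepsilon)+\varepsilon Q'(H-J)\bigr].$$

The centre of $B_a$ is mapped to a root of $p$. At any other zero of $W$ in $B_a$,

$$\left(\frac{H'Q}{Q'}+\frac{\varepsilon J'}{Q'}\right)(Q+\varepsilon)=\varepsilon(J-H)\ne0. \tag{12}$$

This forces $\zeta^{e+k}\lesssim\varepsilon$. Indeed, if $|\zeta^{e+k}/\varepsilon|$ exceeded a sufficiently high power of $M$, the two factors would be $\asymp\zeta^k$ and $\asymp\zeta^e$, contradicting (12). By (11), the first factor equals $T-H$. Consequently

$$T-H(a)\lesssim|\zeta|^k+|\varepsilon|\lesssim|\varepsilon|^{k/(e+k)}\le\delta^2,$$

since $k/(e+k)\ge1/(n+1)$ for both kinds of $a$.

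For the other zeros, write $W=Q^2(U'V-UV')+\varepsilon W_1+\varepsilon^2W_2$, where $W_1,W_2\in K[z]$ do not depend on $N$ and have lower degree than the first term. Every zero $z$ of $W$ therefore satisfies $z\lesssim1$. Outside the $B_a$ we have $1\lesssim Q(z)$, whence $(U'V-UV')(z)\lesssim\varepsilon$.

By (7), $(z-x)^{l-1}\lesssim\varepsilon$ for some critical point $x$ of $H$, of local degree $l$. By (8), $x$ is not a pole. Thus both $H(z)-H(x)$ and $T(z)-H(z)$ are $\lesssim\varepsilon$. This proves (b).

*(c) There are arbitrarily large $N$ such that none of the orbits in Lemma 3.4 meets an annulus*

$$\tfrac12\delta^\theta\le|z-\eta'|\le2\delta. \tag{13}$$

Take $N_0$ large and $N_i=\lceil\theta^{2i}N_0\rceil$ for $0\le i\le q$. On the annulus corresponding to $N_i$, the quantity $-\log|z-\eta'|/\log M$ belongs to

$$\left[\frac{N_i}{2n+2}-1,\ \frac{\theta N_i}{2n+2}+1\right].$$

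These $q+1$ intervals are disjoint, and the ratio of their largest to their smallest endpoint is less than $3/2$. An orbit enters only one of the invariant discs $B_{\eta'}$, and there each step multiplies this quantity by at least $3/2$. Hence each of the $q$ orbits excludes at most one $N_i$. Some $N_i$ remains, and, since $\mathcal U$ is an ultrafilter, the same one remains on a member of $\mathcal U$.

*(d) Conclusion.* Take a large $N$ as in (c). Let $y$ be a critical value of $T$ that is not a root of $p$. Let $z_i$ be the $H$-orbit starting at the point $H(x)$ given by (b), and let $\eta'$ be its limit. Let $\nu$ be the first index with $|z_\nu-\eta'|<\delta^\theta/2$.

For $i<\nu$ we have $|z_i-\eta'|>2\delta$. Also, $z_i$ is at distance at least $M^{-A}$ from the other zeros of $Q$. So on $D(z_i,\delta)$ we have $\delta^{2n}\lesssim Q$ and $H,J\lesssim1$, and therefore $T-H\lesssim\delta^2$.

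As long as $i<\nu$ and the error $\epsilon_i=|T^i(y)-z_i|$ is less than $\delta$, it follows that

$$\epsilon_{i+1}\le L_i\epsilon_i+M^C\delta^2.$$

By (8), we can take $L_i\le C$ for the first $O(\log M)$ steps, and $L_i\le1/2$ afterwards. Since $\epsilon_0\lesssim\delta^2$, induction gives

$$\epsilon_i\le M^{C'}\delta^2<\delta^\theta/2,\qquad i\le\nu.$$

The last inequality holds for large $N$ because $C'$ is independent of $N$ and $\theta<2$.

Thus $T^\nu(y)\in D(\eta',\delta^\theta)$, and $y$ is attracted to a root by (a). So $T$ solves $p$ with order three, contrary to the choice of $\mathcal U$. □

**Remark.** Since $n$ can be taken arbitrarily large, the proof gives a finite class for every prescribed order. We do not know whether $O(d)$ iterations suffice for order three. The exact value of $\mathcal N(d)$ between $d-2$ and $2d-1$ also remains open.

## 4. Example

We show that no choice of the constant weight in (2) can replace these constructions. Consider

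$$p_0(z)=z^5-\tfrac53z^4+z-1,\qquad p_0''(z)=20z^2(z-1).$$

We have $p_0(0)=-1$, $p_0'(0)=1$ and $p_0(1)=p_0'(1)=-2/3$, so Newton's map exchanges $0$ and $1$. Since $L$ vanishes at both points, every $G_\alpha$ exchanges them too. The derivative of Newton's map is $L$, and $L=O(z^2)$ at the origin, so $G_\alpha'(0)=0$. The cycle $\{0,1\}$ is therefore superattracting for every $\alpha\in\mathbb C$.

By compactness, there is a neighbourhood of $p_0$ in which an attracting cycle of period two persists for all $\alpha$ with $|54-4\alpha|\le75$. On the other hand, for every quintic,

$$\lim_{z\to\infty}\frac{G_\alpha(z)}z=\frac{54-4\alpha}{75},$$

so infinity is attracting for all the remaining weights.

Hence there is an open set of quintics that no weighted mean of the Chebyshev and Halley methods solves. In contrast, nine iterations of the form (3) solve every quintic with simple roots.
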